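# Pairwise Differences: Rate-Optimal Feature Generation for Approximating Smooth Targets with Tree Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated feature generation adds transformed columns to a table before a model is fitted. The authors of OpenFE observed that features beyond first order rarely help, but could not rule out that useful ones had been missed. We study this question through the best approximation error of a tree ensemble with $N$ leaves, for a fixed number $d$ of numerical columns.

With the base features alone, the product of the columns has error of order $(\log N)^{(d-1)/2}/N$, by classical discrepancy theory. We construct ensembles that remove the entire logarithmic factor using only the first-order features $x_i-x_j$. They approximate every target with $d+1$ continuous derivatives on $[0,1]^d$ to uniform error $O(1/N)$. No finite pool of piecewise smooth row-wise features, of any order, improves this rate on a nonconstant smooth target.

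We also determine the optimal power of $\log N$ for every budget of piecewise smooth two-column features. Finally, we prove that with fewer than $\binom d2$ piecewise affine features, of any order, the product has error $\Omega(\sqrt{\log N}/N)$. The differences therefore form a smallest rate-optimal pool in both classes.

## 1 Introduction

A decision tree compares one column at a time with a threshold, so the choice of columns determines what it can represent compactly. OpenFE (Zhang et al., 2023) makes this choice by expansion and reduction. It applies unary and binary operators to the current features, keeps the top-ranked candidates, and may repeat both steps to reach higher orders. Its main learner is a sum of trees.

Two questions arise about how far this procedure can be improved. The first concerns expansion. Zhang et al. found little benefit beyond first order, but pointed out that high-order candidates are too numerous for experiments to settle the matter. Their example of a high-order feature is a product of three columns. Such a product is not a sum of functions of column pairs, so one might expect first-order features to be inadequate for it. The second question concerns reduction. The first-order pool has quadratic size, and it is natural to ask what is lost by keeping only part of it, or by replacing it with a few well-designed high-order features.

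This paper addresses both questions for smooth targets and row-wise numerical features. We measure a pool by the best error that an ensemble with $N$ leaves can attain on it, with the number of columns $d$ fixed and $N$ growing. For the product $f_\times(x)=x_1\cdots x_d$ and the base features, this is a weighted discrepancy problem. Its $L^2$ error has exact order $(\log N)^{(d-1)/2}/N$ (Roth, 1954, 1980; Chen, 1985). Generating $x_1x_2,x_3x_4,\ldots$ halves the number of factors and roughly halves the exponent. This suggests that $\log_2 d$ rounds of expansion are needed to remove the logarithm. We show that one round suffices, and that the same pool works for all sufficiently smooth targets.

Our contributions are the following.

- We prove that the $\binom d2$ differences $x_i-x_j$ give uniform error $O(1/N)$ for every $C^{d+1}$ target. For nonconstant targets, no finite pool of piecewise smooth features gives a better rate, and neither do arbitrary oblique splits (Theorem 3.1).
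- We determine the optimal $L^2$ rate for $C^{d+1}$ targets when only $K$ piecewise smooth two-column features are kept, for every $K$. The exponent of $\log N$ changes at the Turán numbers (Theorem 3.2).
- We extend Roth's planar lower bound from rectangles to polyhedra. As a result, fewer than $\binom d2$ piecewise affine features cannot give the rate $1/N$ for $f_\times$, however many columns each one uses (Theorem 4.1).

Complete proofs are in Appendix A.

## 2 Problem Definition

Fix $d\ge2$ and let $\Omega=[0,1]^d$. A *pool* $\mathcal T$ consists of the base features $x_1,\ldots,x_d$ and finitely many *generated features*, which are Borel functions $\Omega\to\mathbb R$. The pool does not depend on $N$.

A tree over $\mathcal T$ has splits $\tau(x)\le\theta$ or $\tau(x)<\theta$ with $\tau\in\mathcal T$, and an arbitrary real value at each leaf. An *ensemble* is a sum of trees. Define
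$$
E_N(f,\mathcal T)_p=\inf\bigl\{\|f-g\|_{L^p(\Omega)}:\ g\text{ is an ensemble over }\mathcal T\text{ with at most }N\text{ leaves in total}\bigr\}.
$$
The rates that occur are
$$
\psi_b(N)=\frac{(\log eN)^{(b-1)/2}}{N},\qquad b=1,2,\ldots
$$

We consider three classes of pools.

- A pool is *piecewise smooth* if its features are $C^1$ on a dense open subset of $\Omega$.
- A piecewise smooth pool is *pairwise* if each feature depends on at most two columns.
- A pool is *piecewise affine* if its features are locally affine on a dense open subset of $\Omega$.

OpenFE's row-wise numerical operators are Abs, Log, Sqrt, Sigmoid, Round, Residual, $\min$, $\max$, $+$, $-$, $\times$ and $\div$. With undefined values replaced by a constant, they produce piecewise smooth pools at every order. To see this, let the arguments $u,v$ be $C^1$ on a dense open set. The output is $C^1$ there, except on a relatively closed set of the form $\{u=v\}$, $\{v=0\}$, or $\{u\in D\}$ with $D$ discrete. The boundary of that set is nowhere dense, and in its interior the output is locally constant or equal to $u$.

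At first order these pools are pairwise. By the same argument, Abs, Round, Residual, $\min$, $\max$, $+$ and $-$ produce piecewise affine pools at every order. So do the units of any ReLU network.

## 3 The Difference Pool

Our construction uses a single operator once. Let
$$
\mathcal D=\{x_1,\ldots,x_d\}\cup\{x_i-x_j: i<j\}.
$$
We first consider the whole pool, and then the effect of keeping part of it.

### 3.1 The Expansion Step

**Theorem 3.1.**

(a) *There is a constant $C_d$ such that for all $f\in C^{d+1}(\Omega)$ and $N\ge1$,*
$$
E_N(f,\mathcal D)_\infty\le C_d\,\|f\|_{C^{d+1}}/N.
$$

(b) *For every nonconstant $f\in C^1(\Omega)$ and every piecewise smooth pool $\mathcal T$, there is $c>0$ with $E_N(f,\mathcal T)_2\ge c/N$ for all $N$. The same holds for ensembles in which each split may use an arbitrary hyperplane.*

The construction alternates two steps.

The first step passes from polynomials to smooth functions. Expand $f$ into piecewise Taylor polynomials of degree $d$ on dyadic cubes. Level $j$ has $2^{dj}$ cubes, and the correction on each has size $O(2^{-(d+1)j})$. The corrections shrink faster than the cubes multiply. So if polynomials of degree at most $d$ have rate $1/N$, the leaves can be divided among the levels with no logarithmic loss.

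The second step handles those polynomials by lowering the dimension. Among monomials of degree at most $d$, only $x_1\cdots x_d$ uses every column. For $d=3$,
$$
x_1x_2x_3=-\tfrac12(x_1-x_3)^2(x_2-x_3)+(\text{monomials that omit a column}).
$$
The first term is a function of the two variables $y_1=x_1-x_3$ and $y_2=x_2-x_3$. The two-dimensional construction asks for the feature $y_1-y_2$, which looks like a second-order feature. But it equals $x_1-x_2$, so it is already in the pool. This cancellation keeps the entire recursion at first order.

Ratios work equally well for positive columns. On $[1,2]^d$, taking logarithms turns splits on $x_i/x_j$ into splits on differences, so part (a) carries over.

### 3.2 The Reduction Step

Suppose only $K$ generated features may be kept. Divide the columns into $b$ blocks whose sizes differ by at most one, and let $t(d,b)$ be the number of pairs that lie inside a block. Put
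$$
b(d,K)=\min\{b\in\{1,\ldots,d\}: t(d,b)\le K\}.
$$

**Theorem 3.2.** *Let $K\ge0$ and $b=b(d,K)$.*

(a) *There is a pool $\mathcal T\subseteq\mathcal D$ with at most $K$ generated features such that for all $f\in C^{d+1}(\Omega)$ and $N\ge1$,*
$$
E_N(f,\mathcal T)_2\le C_d\,\|f\|_{C^{d+1}}\,\psi_b(N).
$$

(b) *For every pairwise pool $\mathcal T$ with at most $K$ generated features, there is $c>0$ with $E_N(f_\times,\mathcal T)_2\ge c\,\psi_b(N)$ for all $N$.*

The pool in (a) keeps the differences inside the blocks and does not depend on the target. The lower bound holds even for pools designed for $f_\times$, using any piecewise smooth binary operators. Thus neither a better ranking of candidates nor a richer set of such operators can improve the trade-off. Table 1 gives an example.

**Table 1.** The optimal error is of order $N^{-1}(\log N)^\gamma$. Values of $\gamma$ for $d=6$.

| Features kept, $K$ | 0 | 1 | 2 | 3–5 | 6–14 | 15 or more |
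|---|---|---|---|---|---|---|
| $\gamma$ | 5/2 | 2 | 3/2 | 1 | 1/2 | 0 |

## 4 Theoretical Limits of High-order Features

Theorem 3.1 shows that high-order features cannot improve the rate. They might still attain it with a smaller pool. The proof of Theorem 3.2(b) does not address this possibility. It relies on columns that never occur together in a feature, and the single feature $x_1+\cdots+x_d$ already involves every pair. For piecewise affine features, a different argument shows that no saving is possible.

**Theorem 4.1.** *Let $\mathcal T$ be a piecewise affine pool with fewer than $\binom d2$ generated features. There is $c>0$ such that for all $N\ge1$,*
$$
E_N(f_\times,\mathcal T)_2\ge c\,\frac{\sqrt{\log eN}}{N}.
$$

Here is the idea. On a small cube, all splits have normals in a set $V$ of fewer than $d(d+1)/2$ directions. The matrices $vv^\top$, $v\in V$, then fail to span the symmetric matrices, and some Hessian of $f_\times$ lies outside their span.

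A face of a leaf that crosses a ball completely acts there like a function of one feature. Such faces cannot reproduce the missing Hessian. In a typical ball of radius $r$, only $O(Nr^2)$ faces end inside the ball, and after smoothing at a small multiple of the scale $1/(Nr)$ they affect little of its volume. This forces squared error of order $N^{-2}$ at that scale. There are $\Omega(\log N)$ such scales, and their contributions add.

## 5 Related Work

Several feature generation methods search directly for high-order transformations, for example by reinforcement learning (Khurana et al., 2018). Zhang et al. (2023) argue for proceeding order by order. Their theory shows that a group mean can supply information absent from a single row. Row-wise features supply no new information, and their analysis does not cover them. We measure the value of these features through model size.

The closest results come from discrepancy theory. Roth (1954) proved the $L^2$ lower bound for boxes, and Chen (1985) treated weighted points. Matching constructions are due to Davenport (1956), Roth (1980) and Frolov (1980). The case $K=0$ of Theorem 3.2 is essentially this classical theory, and Lemma A.4 below is Roth's argument applied to a slice. Directional discrepancy (see Bilyk and Mastrianni, 2022) also involves additional directions. There they enlarge the family of test sets and make the problem harder, whereas here they enlarge the family of approximants. To our knowledge, the removal of the logarithm by differences, the trade-off for $K>0$, and Theorem 4.1 are new.

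For piecewise constants on a single convex partition with $N$ cells, the saturation order is $N^{-2/(d+1)}$ (see Davydov et al., 2020). Davydov and Rabarison (2014) showed, for piecewise linear functions, that overlaying partitions with different directions improves approximation. Our passage from polynomials to smooth functions is a standard multilevel argument in the tradition of Birman and Solomyak (1967). It could be combined with the usual expansion of polynomials into powers of linear forms. Spanning the homogeneous polynomials of degree $d$ in that way takes $\binom{2d-1}{d}$ features, at least one of which uses every column. Our recursion needs $\binom d2$ generated features with two columns each.

The compactness step in Lemma A.5 is the familiar reason that sums of ridge functions form a closed subspace (cf. Petersen et al., 1979). We need a version that survives the deletion of slabs. On the statistical side, Ki and Guntuboyina (2026) bound the minimax risk for the function class associated with axis-aligned ensembles. They do not consider generated features.

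## 6 Conclusion & Limitations

For $C^{d+1}$ targets in fixed dimension, one round of subtraction gives tree ensembles the best approximation rate available from any finite piecewise smooth pool. Among pairwise pools and among piecewise affine pools, exactly $\binom d2$ generated features are needed to attain this rate for all such targets.

The results have four limitations.

1. They concern the best ensemble of a given size. We do not show that greedy boosting finds it, and we report no experiments. Our trees may have depth up to $d(d+1)$.
2. Our constants grow rapidly with $d$. High-order features may improve them, and may matter much more for nonsmooth targets.
3. Operators that combine several rows, such as GroupByThenMean, lie outside the model.
4. The lower bounds for $f_\times$ need some restriction on the pool, since $f_\times$ could itself be a feature. We do not know whether fewer than $\binom d2$ nonlinear high-order features can give the rate $1/N$ for all smooth targets.

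## Appendix A. Theoretical Results

### Problem Setting

A *rule* over $\mathcal T$ is a function
$$
a\cdot\mathbf 1[\tau(x)\in I_\tau\text{ for all }\tau\in\mathcal T],
$$
where $a\in\mathbb R$ and each $I_\tau$ is an interval, possibly all of $\mathbb R$. Let $\sigma_N(f)_p$ be the infimum of the $L^p$ error over sums of at most $N$ rules.

An ensemble with $N$ leaves is a sum of $N$ rules. Conversely, a rule is a tree with at most $2|\mathcal T|+1$ leaves. We also have
$$
\psi_b(n)\le (N/n)\,\psi_b(N)\qquad(1\le n\le N). \tag{1}
$$
It therefore suffices to prove all bounds for $\sigma_N$. It also suffices to treat large $N$, because $\sigma_N$ is nonincreasing and the zero function is always available. The letters $c,C$ denote positive constants that may change from line to line and never depend on $N$ or on the approximant.

### Approximation with Differences

Fix $b\ge1$ and write $\psi=\psi_b$. Take $p=2$, or take $p=\infty$ if $b=1$. We work on $[0,1]^m$ for varying $m\ge1$. Call $f$ *good* for a pool if $\sigma_N(f)_p=O(\psi(N))$. By (1), the good functions form a vector space.

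**Lemma A.1.** *Let the pool consist of linear forms on $\mathbb R^m$, including the coordinates. If all polynomials of degree at most $m$ are good, then $\sigma_N(f)_p\le C\|f\|_{C^{m+1}}\psi(N)$ for every $f\in C^{m+1}([0,1]^m)$, with $C$ independent of $f$.*

*Proof.* Fix a basis of the polynomials of degree at most $m$, and divide a budget of $n$ rules evenly among its elements. By (1) and equivalence of norms,
$$
\sigma_n(P)_p\le C\|P\|_\infty\,\psi(n)\qquad(\deg P\le m,\ n\ge1). \tag{2}
$$
Translations and dilations map rules to rules, because the features are linear. So (2) holds on every axis-parallel cube with the same constant, if the measure on the cube is normalized.

Assume $\|f\|_{C^{m+1}}\le1$. Partition $[0,1]^m$ into $2^{mj}$ dyadic cubes of side $2^{-j}$. On each cube, let $f_j$ be the Taylor polynomial of $f$ of degree $m$ at the center. Set $f_{-1}=0$. Then
$$
\|f-f_j\|_\infty\le C2^{-(m+1)j}.
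$$
Hence, on each cube of level $j$, the function $f_j-f_{j-1}$ is a polynomial of degree at most $m$ bounded by $C2^{-(m+1)j}$.

Let $n_j=\lfloor N2^{-(m+1/2)j}\rfloor$, and let $J$ be the last index with $n_J\ge1$. For $0\le j\le J$, approximate $f_j-f_{j-1}$ on each cube of level $j$ with $n_j$ rules, using (2). Multiply these rules by the indicator of the cube. They remain rules, since the pool contains the coordinates. Their total number is at most
$$
\sum_{j\le J}2^{mj}n_j\le N\sum_{j\ge0}2^{-j/2}\le4N.
$$

For $j\le J$ we have $n_j\ge\frac12N2^{-(m+1/2)j}$. The cubes of one level are disjoint, so by (1) the error at level $j$ is at most
$$
C2^{-(m+1)j}\psi(n_j)\le C2^{-j/2}\psi(N).
$$
Finally, $n_{J+1}=0$ gives $2^{(m+1/2)(J+1)}>N$, so $\|f-f_J\|_\infty\le C/N$. Summing the errors yields $\sigma_{4N}(f)_p\le C\psi(N)$, and (1) completes the proof. ∎

The recursion starts from the following published result (Davenport, 1956, for $s=2$; Roth, 1980, and Frolov, 1980, in general). For all $s,n\ge1$ there are points $z_1,\ldots,z_n\in[0,1]^s$ with
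$$
\Bigl\|u_1\cdots u_s-\frac1n\sum_{k=1}^n\mathbf 1[z_{k,i}<u_i\text{ for all }i]\Bigr\|_{L^2([0,1]^s)}\le C_s\,\psi_s(n). \tag{3}
$$
For $s=1$, equally spaced points give (3) in $L^\infty$ as well. Theorem 3.1(a) uses only this elementary case.

**Lemma A.2.** *If $m\le b$, every polynomial on $[0,1]^m$ is good for the pool of coordinates.*

*Proof.* For $k\ge1$ let $w_k(t)=((1+t)^k-1)/(2^k-1)$. This is an increasing bijection of $[0,1]$ whose derivative is bounded away from zero. The constants and the products $\prod_{i\in I}w_{k_i}(x_i)$, with $I\subseteq\{1,\ldots,m\}$ nonempty, span all polynomials.

For such a product, apply (3) with $s=|I|\le b$ and substitute $u_i=w_{k_i}(x_i)$. Boxes become boxes, and the error grows by at most a constant factor. ∎

For a partition $\Pi$ of $\{1,\ldots,m\}$, let $\mathcal D_\Pi$ contain the coordinates and all differences of two coordinates in the same block.

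**Proposition A.3.** *If $\Pi$ has at most $b$ blocks, then over $\mathcal D_\Pi$ every $f\in C^{m+1}([0,1]^m)$ satisfies $\sigma_N(f)_p\le C\|f\|_{C^{m+1}}\psi(N)$, with $C$ independent of $f$.*

*Proof.* We use induction on $m$. By Lemma A.1, it suffices to show that every monomial of degree at most $m$ is good. If all blocks are singletons, then $m\le b$ and Lemma A.2 applies. This covers $m=1$. Otherwise, relabel the coordinates so that $\{1,\ldots,a\}$ is a block with $a\ge2$.

A monomial that omits $x_i$ is good by the induction hypothesis, applied to $\Pi$ with $i$ deleted. The only remaining monomial is $x_1\cdots x_m$. Define $m-1$ new variables and a polynomial in them:
$$
y_i=x_i-x_a\quad(i<a),\qquad y_i=x_i\quad(i>a),\qquad P=y_1\prod_{i\ne a}y_i.
$$

Let $\Pi'$ be $\Pi$ with $a$ deleted. Every $y_i$ belongs to $\mathcal D_\Pi$. If $i$ and $j$ share a block of $\Pi'$, then $y_i-y_j=x_i-x_j$ also belongs to $\mathcal D_\Pi$. Thus a rule over $\mathcal D_{\Pi'}$ in the variables $y$ is a rule over $\mathcal D_\Pi$ in the variables $x$.

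By induction and rescaling, $P$ can be approximated on $[-1,1]^{m-1}$ by $N$ such rules with error $O(\psi(N))$. For each fixed $x_a$, the map from the other coordinates to $y$ is a translation into this cube. Substituting $y=y(x)$ therefore does not increase the $L^p$ error, and $P$ is good as a function of $x$.

In the original variables,
$$
P=(x_1-x_a)^2\prod_{1<i<a}(x_i-x_a)\prod_{i>a}x_i.
$$
This is homogeneous of degree $m$. To obtain the monomial $x_1\cdots x_m$, one must take $x_i$ from every factor with $1<i<a$, and $-2x_1x_a$ from the square. Its coefficient is therefore $-2$. Every other monomial of $P$ omits a variable and is good. Hence $x_1\cdots x_m$ is good. ∎

**Proof of Theorems 3.1(a) and 3.2(a).** Apply Proposition A.3 with $m=d$. For the first, take one block and $p=\infty$. For the second, take $b=b(d,K)$ balanced blocks and $p=2$. That pool has $t(d,b)\le K$ generated features. ∎

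### With Missing Pairs of Columns

**Lemma A.4.** *Let $\mathcal T$ be piecewise smooth, and let $I$ be a set of $s\ge1$ columns such that no feature depends on two of them. Suppose $f\in C^s(\Omega)$ and $\partial_If=(\prod_{i\in I}\partial_i)f$ is not identically zero. Then $\sigma_N(f)_2\ge c\,\psi_s(N)$.*

*Proof.* Choose a cube $Q$ on which all features are $C^1$ and $|\partial_If|$ is bounded away from zero. By shrinking $Q$ finitely many times, we may assume that each first partial derivative of each feature is either identically zero or nowhere zero on $Q$. Rescale $Q$ to the unit cube, and let $\gamma>0$ be a lower bound for $|\partial_If|$ after rescaling.

Fix the coordinates outside $I$. On the resulting slice, each feature is a monotone function of at most one coordinate. A sum $g$ of $N$ rules therefore restricts to a linear combination of $N$ indicators of boxes. These boxes have at most $2^sN$ corners in total.

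Let $n$ be the least integer with $2^n\ge2^{s+1}N$. For a dyadic box $R\subseteq[0,1]^s$ of volume $2^{-n}$, let $h_R$ be the product of the $\pm1$ Haar functions of its sides. These functions are orthogonal, and $\|h_R\|_2^2=|R|$.

Call $R$ *empty* if its interior contains none of the corners. There are $\binom{n+s-1}{s-1}$ shapes of dyadic boxes of volume $2^{-n}$. Each shape tiles the cube with $2^n$ boxes, of which at least $2^{n-1}$ are empty.

Let $R$ be empty, and consider one box of $g$. In some coordinate, neither endpoint of this box lies in the interior of the corresponding side of $R$. Integrating in that coordinate shows that its indicator is orthogonal to $h_R$. Hence $\langle g,h_R\rangle=0$.

The primitive of a Haar function on an interval of length $\ell$ is a tent of area $\ell^2/4$. Since $\partial_If$ has constant sign, integration by parts in each coordinate gives $|\langle f,h_R\rangle|\ge\gamma4^{-s}|R|^2$. By Bessel's inequality, the squared error on the slice is at least
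$$
\binom{n+s-1}{s-1}\,2^{n-1}\,\gamma^2\,16^{-s}\,2^{-3n}\ge c\,\psi_s(N)^2.
$$
Integrating over the fixed coordinates proves the lemma. ∎

**Proof of Theorem 3.1(b).** Apply Lemma A.4 with $I=\{i\}$, where $\partial_if\not\equiv0$. With arbitrary hyperplane splits, every leaf is convex and so meets each line in an interval. The same proof then applies. ∎

**Proof of Theorem 3.2(b).** Join two columns if some generated feature depends on both. This graph has at most $K$ edges. Turán's theorem (1941), applied to the complement, states that a graph on $d$ vertices with no independent set of size $b\ge2$ has at least $t(d,b-1)$ edges.

If $b=b(d,K)\ge2$, then $t(d,b-1)>K$, so our graph has an independent set $I$ of size $b$. If $b=1$, take any single column. Since $\partial_If_\times=\prod_{k\notin I}x_k\not\equiv0$, Lemma A.4 gives the result. ∎

### With Too Few Piecewise Affine Features

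Let $y$ be uniform on the unit ball $B\subset\mathbb R^d$. For functions of $y$, write $\|\cdot\|$ for the $L^2$ norm under this distribution. Let $V$ be a finite set of pairwise nonparallel unit vectors.

**Lemma A.5.** *Let $A,H$ be symmetric matrices with $v^\top Av=0$ for all $v\in V$ and $\operatorname{tr}(AH)\ne0$. There are $\delta,\eta>0$ with the following property. For all Borel sets $S_v\subset\mathbb R$ of measure at most $\eta$ and all bounded Borel functions $\rho_v$,*
$$
\Bigl\|\mathbf 1_G\Bigl(Hy-\sum_{v\in V}\rho_v(v\cdot y)\,v\Bigr)\Bigr\|\ge\delta,
\qquad\text{where } G=\{y\in B: v\cdot y\notin S_v\text{ for all }v\}.
$$

*Proof.* Let $\mu$ be the common law of the variables $v\cdot y$. It has a bounded density on $[-1,1]$. On the Hilbert space $L^2(\mu)^V$, define
$$
(T\rho)(y)=\sum_v\rho_v(v\cdot y)\,v.
$$
Constants in this proof depend only on $V$, $A$ and $H$.

*Step 1: the bound on the whole ball.* Choose a smooth function $\varphi$ with compact support in the interior of $B$ and $\mathbb E\varphi(y)=1$. Put $X=A\nabla\varphi$. Then $v\cdot X$ is the derivative of $\varphi$ along $Av$. The function $\rho_v(v\cdot y)$ is constant in that direction, because $v^\top Av=0$. Hence $\mathbb E[X\cdot T\rho]=0$. Integration by parts gives $\mathbb E[X\cdot Hy]=-\operatorname{tr}(AH)$. Therefore, for every $\rho\in L^2(\mu)^V$,
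$$
\|Hy-T\rho\|\ge\frac{|\operatorname{tr}(AH)|}{\|X\|}=:2\delta. \tag{4}
$$

*Step 2: control of $\rho$ by $T\rho$.* Let $v\ne w$ be in $V$. Given $v\cdot y=s$, the point $y$ is uniform on a $(d-1)$-dimensional ball of radius $\sqrt{1-s^2}$. The projection of $w$ onto $v^\perp$ is nonzero. So the conditional density of $w\cdot y$ satisfies
$$
q_{w|v}(t\mid s)\le C(1-s^2)^{-1/2}. \tag{5}
$$

The diagonal blocks of $T^*T$ are identities. Its $(v,w)$ block is $v\cdot w$ times the operator $\rho_w\mapsto\mathbb E[\rho_w(w\cdot y)\mid v\cdot y]$. The squared Hilbert–Schmidt norm of this operator is
$$
\int_{-1}^1\!\int_{-1}^1 q_{w|v}(t\mid s)\,q_{v|w}(s\mid t)\,ds\,dt,
$$
which is finite by (5). Thus $T^*T$ is the identity plus a compact self-adjoint operator. It follows that $Z=\ker T$ is finite-dimensional and that
$$
\|\rho\|\le C\|T\rho\|\qquad\text{for all }\rho\perp Z. \tag{6}
$$

*Step 3: deleting the slabs.* Let $\eta<1$, and add $\{s:|s|>1-\eta\}$ to each $S_v$. This only shrinks $G$, so it suffices to treat the enlarged sets. Now $|S_v\cap[-1,1]|\le3\eta$, and hence $\Pr(y\notin G)\le C\eta$.

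For $s\notin S_v$ we have $1-s^2\ge\eta$. By (5) and a union bound over $w\ne v$,
$$
\Pr(y\notin G\mid v\cdot y=s)\le C\eta^{1/2}.
$$
Let $M$ be the orthogonal projection of $L^2(\mu)^V$ that sets each $\rho_v$ to zero on $S_v$. The last estimate and the triangle inequality give
$$
\|\mathbf 1_{B\setminus G}\,T\rho\|\le C\eta^{1/4}\|\rho\|\qquad\text{whenever }M\rho=\rho. \tag{7}
$$

Given $\rho$, choose $\zeta\in Z$ so that $M\zeta$ is the orthogonal projection of $M\rho$ onto the finite-dimensional space $MZ$. Put $\rho'=M(\rho-\zeta)$. Then $M\rho'=\rho'$ and $\rho'\perp MZ$, so $\rho'\perp Z$. Moreover, $T\rho'=T\rho$ almost everywhere on $G$.

Let $F=Hy-T\rho'$. By (6) and (7),
$$
\|\mathbf 1_{B\setminus G}F\|\le C\eta^{1/2}+C\eta^{1/4}\|T\rho'\|\le C\eta^{1/4}(1+\|F\|).
$$
By (4), $\|F\|\ge2\delta$. So for a sufficiently small $\eta$, independent of $\rho$ and of the sets $S_v$, the right side is at most $\|F\|/2$. Then $\|\mathbf 1_GF\|\ge\|F\|/2\ge\delta$. ∎

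**Proof of Theorem 4.1.**

*Step 1: a missing Hessian.* Choose a cube on which all features are affine. Discard the constant features, normalize the remaining gradients, and keep one from each parallel class. We obtain a set $V$ that contains the coordinate vectors and satisfies
$$
|V|<d+\binom d2=\frac{d(d+1)}2.
$$
By counting dimensions, there is a nonzero symmetric matrix $A$ with $v^\top Av=0$ for all $v\in V$. Its diagonal is zero, so
$$
\operatorname{tr}\bigl(A\nabla^2f_\times(x)\bigr)=2\sum_{i<j}A_{ij}\prod_{k\ne i,j}x_k
$$
is a nonzero polynomial. Choose an interior point $x_0$ of the cube at which it does not vanish, and put $H=\nabla^2f_\times(x_0)$.

Take $\delta,\eta$ from Lemma A.5. Let $Q$ be a smaller cube around $x_0$ on which $\|\nabla^2f_\times-H\|_{\mathrm{op}}\le\delta/4$.

Let $g$ be a sum of $N$ rules. Almost everywhere on $Q$ we have $g=\sum_ka_k\mathbf 1_{P_k}$, with at most $N$ terms. Here each $P_k$ is a polyhedron with nonempty interior, defined by at most $2|V|$ half-spaces with normals in $\pm V$. A *ridge* of $P_k$ is the intersection of two nonparallel hyperplanes among those defining $P_k$. There are at most $CN$ ridges in total, and each is an affine subspace of codimension two.

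Put $e=(f_\times-g)\mathbf 1_Q$ on $\mathbb R^d$. Fix a smooth radial probability density $\kappa$ supported in the open unit ball, and write $\kappa_h(x)=h^{-d}\kappa(x/h)$.

*Step 2: balls that meet few ridges.* There is $r_0>0$ such that, for $0<r\le r_0$, the cube $Q$ contains a family of at least $cr^{-d}$ disjoint open balls $B(z,2r)$. The $4r$-neighborhood of a ridge has volume at most $Cr^2$ inside $Q$. So each ridge meets at most $Cr^{2-d}$ of the balls. By Markov's inequality, at least half of the balls meet at most $C_1Nr^2$ ridges, for a fixed constant $C_1$. Call these balls *light*.

From now on, let $h$ and $r$ satisfy
$$
rh=\frac{\eta}{4C_1N},\qquad 0<h\le r\le r_0. \tag{8}
$$

*Step 3: the error in a light ball.* Fix a light ball $B(z,2r)$. For each ridge that meets it, mark the two hyperplanes defining that ridge. At most $2C_1Nr^2$ hyperplanes are marked.

The distributional gradient of $\mathbf 1_{P_k}$ is the sum, over its facets, of the inward normal times surface measure. The relative boundary of a facet lies in ridges formed by its own hyperplane and another one. If its hyperplane $\Lambda$ is unmarked, this boundary misses the ball. Since $\Lambda\cap B(z,2r)$ is connected, the facet either contains this set or is disjoint from it. Therefore, inside the ball,
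$$
\nabla g=\sum_{v\in V}v\,\nu_v+\nu'.
$$
Here $\nu_v$ is a finite linear combination of surface measures of entire hyperplanes normal to $v$, and $\nu'$ is supported on the marked hyperplanes. Each $\nu_v*\kappa_h$ is a bounded function of $v\cdot x$ alone.

Write $x=z+ry$ with $y\in B$. For each marked hyperplane $\{v\cdot x=\theta\}$, put into $S_v$ the closed interval of radius $h/r$ around $(\theta-v\cdot z)/r$. By (8),
$$
|S_v|\le2C_1Nr^2\cdot\frac{2h}r=\eta.
$$
Define $G$ from these sets as in Lemma A.5. For $y\in G$, the point $x$ is farther than $h$ from every marked hyperplane. So there are bounded functions $\lambda_v$ with
$$
\nabla(g*\kappa_h)(z+ry)=\sum_v\lambda_v(v\cdot y)\,v\qquad(y\in G).
$$

By the choice of $Q$, the gradient of $f_\times$ differs from $\nabla f_\times(z)+H(x-z)$ by at most $\delta r/2$ on $B(z,2r)$. Convolution with $\kappa_h$ preserves affine functions. Hence
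$$
\bigl|\nabla(f_\times*\kappa_h)(z+ry)-\nabla f_\times(z)-rHy\bigr|\le\delta r/2\qquad(y\in B).
$$

The constant vector $\nabla f_\times(z)$ can be absorbed into the functions $\lambda_v$, since $V$ contains the coordinate vectors. Thus, on $G$, the field $r^{-1}\nabla(e*\kappa_h)(z+ry)$ is within $\delta/2$ of a field of the form $Hy-\sum_v\rho_v(v\cdot y)v$. By Lemma A.5, its norm is at least $\delta/2$. In the original variables,
$$
\int_{B(z,r)}|\nabla(e*\kappa_h)|^2\,dx\ge c\,r^{d+2}.
$$
Summing over the light balls and using (8), we obtain
$$
h^2\,\|\nabla(e*\kappa_h)\|_{L^2(\mathbb R^d)}^2\ge c\,h^2r^2\ge\frac c{N^2}. \tag{9}
$$

*Step 4: adding the scales.* A value $r$ satisfying (8) exists whenever
$$
\frac{\eta}{4C_1r_0N}\le h\le\sqrt{\frac{\eta}{4C_1N}}.
$$
This interval contains at least $\frac12\log_2N-C$ integer powers of two, and (9) holds for each of them.

Since $\kappa$ is smooth and compactly supported, $|\xi|^2|\widehat\kappa(\xi)|^2\le C\min(|\xi|^2,|\xi|^{-2})$. Hence $\sum_{h\in2^{\mathbb Z}}|h\xi|^2|\widehat\kappa(h\xi)|^2$ is bounded uniformly in $\xi$. By Plancherel's theorem and (9), for large $N$,
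$$
\|f_\times-g\|_{L^2(\Omega)}^2\ge\|e\|_{L^2(\mathbb R^d)}^2\ge c\sum_{h\in2^{\mathbb Z}}h^2\,\|\nabla(e*\kappa_h)\|_{L^2(\mathbb R^d)}^2\ge c\,\frac{\log N}{N^2}.
$$
The constants do not depend on $g$, which proves the theorem. ∎
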